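\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\P{{\mathbb P}}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\artanh}{artanh}

\title{The relative efficiency of sequential tests: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sign of the drift of a Brownian motion is to be determined with a prescribed error probability, Wald's sequential test is faster on average than any test of fixed length. Doerks, Ekstr\"om and Wang recently proved that the ratio of the two sample sizes falls monotonically from $\frac{2}{\pi}$ to $\frac14$ as the power grows. We give a short, self-contained proof of this theorem by splitting the ratio into two monotone factors. One factor is handled by a single differentiation and the other by Jensen's inequality, and no estimate of the Mills ratio is involved. We also give a brief proof of their lower bound for asymmetric error bounds.
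\end{abstract}

\section{Introduction}

A statistician who may stop sampling at a time determined by the data can afford fewer observations, on average, than one who commits to a sample size in advance. For the sequential probability ratio test (SPRT), the gain is described by its {\bf relative efficiency}: its mean duration divided by the length of the shortest fixed-sample test with the same error probabilities. How does this number depend on the precision that is asked for?

The SPRT is due to Wald \cite{W}. For a Brownian motion with two possible drifts and a common bound $\alpha$ on the two error probabilities, the limit $\frac14$ of the relative efficiency as $\alpha\to0$ goes back to \cite{A} (see also \cite[Chapter 4.2]{S}). The behaviour on the whole range $0<\alpha<\frac12$ was determined by Doerks, Ekstr\"om and Wang \cite[Theorem 3.1]{DEW}, who showed that the relative efficiency increases with $\alpha$ from $\frac14$ to $\frac2\pi$. Their proof, the only earlier one that we know of, uses three successive differentiations to reduce monotonicity to a new inequality for the Mills ratio. That inequality is then established with two more auxiliary functions and a differential inequality, and the limits are computed separately by l'H\^opital's rule.

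In this note we prove the same theorem by comparing each of the two sample sizes with the intermediate quantity $-\ln(4\alpha(1-\alpha))$. This writes the relative efficiency as a {\bf product of two monotone factors}. The first is the running average of an elementary decreasing function, and the second is minus the logarithm of a power mean. The same two descriptions produce the limits, in the form $\frac14=\frac12\cdot\frac12$ and $\frac2\pi=1\cdot\frac2\pi$. The tools are classical (see Remark~\ref{credit}), and our contribution is the factorization that makes them applicable.

Section~\ref{sec2} recalls the two tests, and Section~\ref{sec3} contains the complete proof of the main theorem. Section~\ref{sec4} is an independent supplement on {\bf asymmetric} error bounds.

\section{Two tests for the drift of a Brownian motion}\label{sec2}

We use the notation of \cite{DEW}. One observes $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion and $\theta\in\{-1,1\}$ is unknown, and $\P_\theta$ denotes the corresponding law. Under either value of $\theta$, a wrong decision may have probability at most $\alpha\in(0,\frac12)$. The facts in this section are standard, cf.\ \cite[Chapter 4]{S}.

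\subsection{The test with a fixed sample size}

The best test of length $T$ decides according to the sign of $X_T$. It errs with probability $\Phi(-\sqrt T)$, where $\Phi$ is the standard normal distribution function, so the required length is
\[T_\alpha=\left(\Phi^{-1}(\alpha)\right)^2.\]

\subsection{The sequential test}

The SPRT stops at the first time $\tau_\alpha$ at which $|X|$ reaches the level
\[b=\frac12\ln\frac{1-\alpha}{\alpha},\qquad\text{that is,}\qquad \tanh b=1-2\alpha,\]
and decides according to the sign of $X_{\tau_\alpha}$. Optional stopping of the $\P_1$-martingales $e^{-2X_t}$ and $X_t-t$ shows that the error probability is $\alpha$ and that
\begin{equation}\label{eta}
\eta(\alpha):=\E_1[\tau_\alpha]=\frac{1-2\alpha}{2}\ln\frac{1-\alpha}{\alpha}=b\tanh b.
\end{equation}
By symmetry, the same holds under $\P_{-1}$.

\section{Relative efficiency}\label{sec3}

The relative efficiency of the SPRT is the function
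\[f(\alpha):=\frac{\eta(\alpha)}{T_\alpha},\qquad 0<\alpha<\tfrac12.\]
We prove the main theorem of \cite{DEW}, with strict monotonicity.

\begin{theorem}\label{main}
As $\alpha$ runs through $(0,\frac12)$, the relative efficiency $f(\alpha)$ increases strictly from $f(0+)=\frac14$ to $f(\frac12-)=\frac2\pi$.
\end{theorem}

The normal distribution enters the proof only through the following classical identity.

\begin{lemma}\label{lem}
Let $\Psi$ be uniformly distributed on $(0,\frac\pi4)$, and put $V:=1/(2\cos^2\Psi)$. Then
\[4\alpha(1-\alpha)=\E\left[e^{-T_\alpha V}\right].\]
\end{lemma}

\begin{proof}
With $z=\sqrt{T_\alpha}$, the interval $[-z,z]$ has standard normal probability $1-2\alpha$. Thus $4\alpha(1-\alpha)=1-(1-2\alpha)^2$ is the probability that a standard normal vector in the plane falls outside the square $[-z,z]^2$. The axes and the diagonals cut this region into eight congruent pieces, so in polar coordinates
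\[4\alpha(1-\alpha)=\frac{8}{2\pi}\int_0^{\pi/4}\!\int_{z/\cos\psi}^\infty re^{-r^2/2}\,dr\,d\psi
=\frac4\pi\int_0^{\pi/4}e^{-z^2/(2\cos^2\psi)}\,d\psi.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Abbreviate $\eta=\eta(\alpha)$ and $T=T_\alpha$, and write
\begin{equation}\label{factor}
f(\alpha)=\frac{\eta}{\ell}\cdot\frac{\ell}{T},\qquad\text{where}\quad \ell:=-\ln\big(4\alpha(1-\alpha)\big).
\end{equation}
Let $\alpha$ decrease from $\frac12$ to $0$, so that each of $b$, $\eta$, $\ell$ and $T$ increases strictly from $0$ to $\infty$. It suffices to show that the first factor then decreases strictly from $1$ to $\frac12$, and the second from $\frac2\pi$ to $\frac12$.

\medskip\noindent
{\em The first factor.} We have $\eta=b\tanh b$ and $\ell=-\ln(1-\tanh^2b)=2\ln\cosh b$, so
\[\frac{d\eta}{d\ell}=\frac{\tanh b+b/\cosh^2b}{2\tanh b}=\frac12+\frac{b}{\sinh 2b}.\]
This decreases strictly from $1$ to $\frac12$, because $\frac{\sinh x}{x}=1+\frac{x^2}{3!}+\cdots$ increases strictly from $1$ to $\infty$. Since $\eta=0$ at $\ell=0$, the ratio $\eta/\ell$ is the average of this derivative over $(0,\ell)$. Hence it too decreases strictly from $1$ to $\frac12$.

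\medskip\noindent
{\em The second factor.} By Lemma~\ref{lem},
\begin{equation}\label{mean}
\frac{\ell}{T}=-\frac1T\ln\E\left[e^{-TV}\right],
\end{equation}
where the law of $V$ has support $[\frac12,1]$ and does not depend on $T$. For $0<S<T$, Jensen's inequality gives $\E[e^{-TV}]>\E[e^{-SV}]^{T/S}$, which says that \eqref{mean} is strictly decreasing in $T$. As $T\to0$ we have $\E[e^{-TV}]=1-T\E[V]+O(T^2)$, so \eqref{mean} tends to
\[\E[V]=\frac2\pi\int_0^{\pi/4}\frac{d\psi}{\cos^2\psi}=\frac2\pi.\]
As $T\to\infty$ it tends to $\frac12$, since $0<\P(V\le c)\,e^{-cT}\le\E[e^{-TV}]\le e^{-T/2}$ for every $c>\frac12$.
\end{proof}

\begin{remark}\label{credit}
The idea of reading $(1-2\alpha)^2$ as the Gaussian measure of a square appears in \cite{P} and \cite{Wi}, and Lemma~\ref{lem} is a known special value of Owen's function \cite{O}. The bounds $\frac12\le\ell/T\le\frac2\pi$ on the second factor are also known, see \cite{C}. The upper one is the P\'olya--Williams inequality, which is used in \cite{DEW} for the asymmetric problem. Our treatment of \eqref{mean} is the textbook argument that power means increase from the geometric mean to the maximum \cite[Chapter VI]{HLP}, and the averaging step for the first factor is the monotone form of l'H\^opital's rule, cf.\ \cite{AVV}. The substitution $1-2\alpha=\tanh b$ is also used in \cite{Z}, for a related bound on the Gaussian isoperimetric function.
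\end{remark}

\begin{remark}
The quantity $\ell$ has a statistical meaning. The Bhattacharyya distance between the laws of the terminal decision under $\P_1$ and $\P_{-1}$ is $\ell/2$, while that between the laws of $X_T$ is $T/2$. The second factor in \eqref{factor} is therefore the fraction of this distance that survives when $X_T$ is replaced by its sign. At $\alpha=0.05$, for example, \eqref{factor} reads $0.4897\approx0.7978\cdot0.6138$.
\end{remark}

\section{The asymmetric case}\label{sec4}

Now let the two error probabilities have separate bounds $\alpha,\beta\in(0,\frac12)$. The shortest fixed-sample test then has length $T_{\alpha,\beta}=\frac14(\Phi^{-1}(\alpha)+\Phi^{-1}(\beta))^2$, and the mean durations of the SPRT under the two hypotheses are $\omega(\alpha,\beta)$ and $\omega(\beta,\alpha)$, where
\[\omega(\alpha,\beta)=\frac12\left(\alpha\ln\frac{\alpha}{1-\beta}+(1-\alpha)\ln\frac{1-\alpha}{\beta}\right),\]
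see \cite[Chapter 4.2]{S}. Put
\[F(\alpha,\beta):=\frac{\max\{\omega(\alpha,\beta),\omega(\beta,\alpha)\}}{T_{\alpha,\beta}}.\]
The next result is \cite[Theorem 4.1]{DEW}. We derive it from the convexity of $\artanh$ on $[0,1)$ and the concavity of $\Phi$ on $[0,\infty)$.

\begin{theorem}\label{mainasym}
The bound $F(\alpha,\beta)\ge f(\min\{\alpha,\beta\})$ holds for all $\alpha,\beta\in(0,\frac12)$.
\end{theorem}

\begin{remark}
Inequality \eqref{pinsker} below is a case of a known refinement of Pinsker's inequality, see \cite[Theorem 1]{H} and \cite{OW}. We include its proof in the range that we need.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{mainasym}]
Since $F$ is symmetric, we may take $\beta\le\alpha$. Put $u=1-2\alpha$ and $v=1-2\beta$, so that $0<u\le v<1$. The function $s\mapsto2\omega(\frac{1-s}{2},\beta)$ on $(-1,1)$ vanishes at $s=-v$ and has derivative $\artanh s+\artanh v$. Moreover, $\artanh$ is odd, and $\artanh s\le\frac sv\artanh v$ on $[0,v]$ by convexity. Therefore
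\begin{equation}\label{pinsker}
2\omega(\alpha,\beta)=(u+v)\artanh v-\int_u^v\artanh s\,ds\ \ge\ \frac{(u+v)^2}{2v}\artanh v.
\end{equation}
Next, put $x=-\Phi^{-1}(\alpha)$ and $y=-\Phi^{-1}(\beta)$, so that $0<x\le y$. The function $2\Phi-1$ is concave on $[0,\infty)$ and maps $0,x,y$ to $0,u,v$. Hence $\frac ux\ge\frac vy$, and so $\frac{u+v}{x+y}\ge\frac vy$. Together with \eqref{pinsker} and \eqref{eta}, this gives
\[F(\alpha,\beta)\ge\frac{4\omega(\alpha,\beta)}{(x+y)^2}\ge\left(\frac{u+v}{x+y}\right)^2\frac{\artanh v}{v}\ge\frac{v\artanh v}{y^2}=f(\beta).\qedhere\]
\end{proof}

\end{document}
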